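\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\En}{\mathcal E}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\err}{err}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\title{Eliminating Hidden Vertices from Stationary Schr\"odinger-Type Layers:\\ A Graph--Sheaf Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear network with $k$ terminals can be replaced by a $k\times k$ matrix, however many hidden vertices it has. We ask what remains of this reduction for stationary layers with the cubic Schr\"odinger nonlinearity. The answer changes between stalk dimensions one and two. At any fixed accuracy, every graph layer can be replaced by a layer of size polynomial in $k$. Moreover, the class of all graph layers generalizes from $O(\varepsilon^{-6}\log k)$ samples, with no restriction on size, degree or weights. In contrast, sheaf layers with two-dimensional stalks, unitary connection and degree at most three can store $\exp(k^c)$ independent values at constant margin. Learning them requires that order of samples, and some of them have no constant-accuracy approximation of size below $\exp(k^{c'})$. The same construction shows that dimension reduction fails, at every constant distortion, for subspaces of quotients of $L_p$ with $1<p<\infty$ and $p\ne2$.
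\end{abstract}

\section{Introduction}

A stationary layer receives a signal at some terminals, relaxes to equilibrium on a latent graph, and returns the state of the terminals. Pasechnyuk-Vilensky and Tak\'a\v{c} \cite{PT} develop such layers with a Schr\"odinger-type nonlinearity. They treat graph and sheaf layers as equivalent under admissible lifts, and they bound statistical complexity by the number of latent edges and the maximal degree. Both points lead to more basic questions. How much of a large latent graph is visible at the terminals? Does its size have a statistical cost? And do the answers for graphs and sheaves agree once the nonlinearity is held fixed?

For linear layers the Schur complement answers all three questions, since it removes every hidden vertex. This paper answers them for the cubic layer. On graphs, a maximum principle makes the equilibrium behave like a computation of bounded depth. On sheaves there is no such principle, and a passive network can route almost all of its input power to one of stretched-exponentially many separate loads.

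\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.4em]
\item Every graph layer has an $\varepsilon$-approximation of size $(2k)^{C(\varepsilon)}$ (Theorem~\ref{thm:reduce}).
\item Graph layers satisfy a generalization bound that involves no property of the latent graph (Theorem~\ref{thm:gen}).
\item Both statements fail by a stretched-exponential margin for sheaf layers of stalk dimension two and degree three (Theorems~\ref{thm:store} and~\ref{thm:noreduce}, Corollary~\ref{cor:samples}).
\item Some $k$-dimensional subspaces of quotients of $L_p$ need $\exp(k^c)$ coordinates at any constant distortion (Theorem~\ref{thm:sq}).
\end{enumerate}

\paragraph{Relation to prior work.}
Elimination of hidden vertices is known as Kron reduction \cite{DB}. Hansen and Ghrist \cite{HG} show that the class of sheaf Laplacians is closed under this operation for one-dimensional stalks, but not in general. Their obstruction concerns the form of the reduced matrix, whose size is still $k$. Conditions for exact reduction of nonlinear networks are given in \cite{SBH}. The recent paper \cite{Three} proves exact incompressibility and an approximation lower bound for power-law networks with three terminals. Here the accuracy is fixed and the number of terminals grows.

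Size-independent generalization bounds for feed-forward networks assume norm constraints on the weights \cite{BM,GRS}. We use their layer-peeling method, with the maximum principle in place of the constraints. Subspaces of $L_p$ embed into $\ell_p^m$ with $m$ polynomial in their dimension \cite{BLM}, and duality gives the corresponding fact for quotients. Theorem~\ref{thm:sq} concerns the combination of the two operations.

The closest precedent for our lower-bound method is Bourgain's use of multipliers on the Cantor group to obtain superpolynomial rank bounds in $L_p$ \cite{Bourgain}. Factorization norms of the kind used below go back to Herz \cite{Herz}. The square-function version is suggested by Fefferman's ball multiplier argument \cite{Fefferman}, and the redundancy in Lemma~\ref{lem:skip} by multiplicity codes \cite{KSY}. Encoding linear systems by two-dimensional stalks is in the spirit of Kyng and Zhang \cite{KZ}.

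\section{Stationary Layers and Standing Assumptions}\label{sec:layers}

Let $I$ be a finite set of coordinates and let $T\subseteq I$ be a set of $k$ terminals. Write $f(z)=|z|^2z$, applied coordinatewise. We study
\begin{equation}\label{eq:stat}
H\psi+f(\psi)=b,\qquad \psi\in\C^I .
\end{equation}
This is the stationary equation with injected input from \cite{PT}, in its monotone regime.

\paragraph{Standing assumptions.}
\begin{enumerate}[label=\textbf{A\arabic*},leftmargin=1.2cm]
\item \textbf{Passivity.} The matrix $H$ is Hermitian and positive semidefinite.
\item \textbf{Bounded input.} The input $b$ vanishes off $T$, and $|b_a|\le1$ for $a\in T$.
\end{enumerate}

\begin{Proposition}[Well-posedness]\label{prop:basic}
Equation \eqref{eq:stat} has a unique solution $\psi$. It minimizes
\[
\En_{H,b}(\varphi)=\tfrac12\langle\varphi,H\varphi\rangle+\tfrac14\|\varphi\|_4^4-\re\langle b,\varphi\rangle
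\]
and satisfies $\langle\psi,H\psi\rangle+\|\psi\|_4^4\le k$. For every $\varphi\in\C^I$,
\begin{equation}\label{eq:stab}
\|\varphi-\psi\|_4^3\le4\|H\varphi+f(\varphi)-b\|_{4/3},\qquad
\|\varphi-\psi\|_4^4\le16\big(\En_{H,b}(\varphi)-\En_{H,b}(\psi)\big).
\end{equation}
\end{Proposition}

\begin{Definition}[Layer, response and approximation]
A \emph{layer} is a triple $(I,T,H)$ satisfying \textbf{A1}. Its \emph{size} is $|I|$ and its \emph{response} is $F_H(b)=\psi|_T$. Put $|z|_T=(k^{-1}\sum_{a\in T}|z_a|^4)^{1/4}$, so that $|F_H(b)|_T\le1$. A layer $H'$ with the same terminals is an \emph{$\varepsilon$-approximation} of $H$ if $|F_H(b)-F_{H'}(b)|_T\le\varepsilon$ for all inputs $b$.
\end{Definition}

\begin{Definition}[Graph and sheaf layers]
A \emph{sheaf layer of rank $r$} has a stalk $\C^r$ at each vertex of a finite graph, and
\[
\langle\psi,H\psi\rangle=\sum_{e=(t,h)}\big\langle\psi_h-U_e\psi_t,\;W_e(\psi_h-U_e\psi_t)\big\rangle+\sum_{i\in I}V_i|\psi_i|^2 .
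\]
Here each $U_e$ is unitary, each $W_e$ is positive definite, and $V_i\ge0$. The nonlinearity acts on the scalar coordinates. A \emph{graph layer} is a sheaf layer of rank one.
\end{Definition}

Graph layers thus include all weighted Laplacians with nonnegative potentials, with or without magnetic phases.

\begin{table}[ht]
\centering\small
\caption{Results, hypotheses beyond \textbf{A1}--\textbf{A2}, and proofs.}
\begin{tabular}{lll}
\toprule
Result & Setting & Proof location\\
\midrule
Proposition~\ref{prop:basic} & any layer & Appendix~\ref{app:basic}\\
Theorems~\ref{thm:reduce}--\ref{thm:gen} & rank one & Appendix~\ref{app:graph}\\
Theorems~\ref{thm:code}--\ref{thm:sq} & real $\ell_p$ spaces & Appendix~\ref{app:code}\\
Theorems~\ref{thm:store}--\ref{thm:noreduce}, Corollary~\ref{cor:samples} & rank two, degree three & Appendix~\ref{app:sheaf}\\
\bottomrule
\end{tabular}
\end{table}

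\section{Reduction and Generalization for Graph Layers}\label{sec:graph}

\begin{Theorem}[Polynomial reduction of graph layers]\label{thm:reduce}
For every $\varepsilon\in(0,1)$ there is $C(\varepsilon)$ such that every graph layer with $k$ terminals has an $\varepsilon$-approximation of size at most $(2k)^{C(\varepsilon)}$.
\end{Theorem}

For learning, an example is an input $b$ together with a label $y\in\C^T$, where $|y_a|\le1$. A prediction $z$ has loss $k^{-1}\sum_a|z_a-y_a|$. Let $R(H)$ be the expected loss of $F_H$, and let $\widehat R(H)$ be its average loss on $M$ independent examples.

\begin{Theorem}[Size-free generalization]\label{thm:gen}
There is an absolute constant $C$ such that, for every distribution of examples and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sup_H|R(H)-\widehat R(H)|\le C\Big(\frac{\log 2k}{M}\Big)^{1/6}+C\sqrt{\frac{\log(2/\delta)}{M}} .
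\]
The supremum runs over all graph layers with terminal set $T$, of all sizes and with all weights.
\end{Theorem}

\section{Almost Biorthogonal Patterns and Dimension Reduction}\label{sec:code}

The lower bounds rest on the following construction. Throughout, $1/p+1/p'=1$.

\begin{Theorem}[Almost biorthogonal sign patterns]\label{thm:code}
For every $p\in(2,\infty)$ there is $c>0$ with the following property. For every $\eta>0$ and all $k\ge k_0(p,\eta)$, there are a set $X$ with $|X|\ge\exp(k^c)$, sign vectors $b_x\in\{\pm1\}^k$, and real vectors $u_x,v_x$ of a common finite length, such that for all $x,y\in X$,
\begin{equation}\label{eq:code}
\frac1k\langle b_x,b_y\rangle=\ind[x=y]+\langle u_x,v_y\rangle,\qquad \|u_x\|_p\le1,\qquad\|v_y\|_{p'}\le\eta .
\end{equation}
\end{Theorem}

Ordinary codes give many patterns with small pairwise inner products. The additional requirement in \eqref{eq:code} is that the whole error matrix factor through $\ell_p$ with small norm. This is what allows the nonlinearity to absorb the error.

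\begin{Theorem}[No dimension reduction for subspaces of quotients]\label{thm:sq}
Let $1<p<\infty$ and $p\ne2$. There is $c>0$ such that, for every $K\ge1$ and all $k\ge k_0(p,K)$, some subspace $E$ of a quotient of $\ell_p$, with $\dim E\le k$, has the following property. If $E$ is $K$-isomorphic to a subspace of a quotient of $\ell_p^m$, then $m\ge\exp(k^c)$.
\end{Theorem}

\section{Capacity and Irreducibility of Sheaf Layers}\label{sec:sheaf}

In this section $c>0$ is the constant of Theorem~\ref{thm:code} for $p=4$. Let $\mathsf S_k$ be the class of rank-two sheaf layers with $k$ terminals on graphs of maximal degree at most three.

\begin{Theorem}[Stretched-exponential capacity]\label{thm:store}
For every $\varepsilon\in(0,1)$ and all $k\ge k_0(\varepsilon)$, there are inputs $b_x\in\{\pm1\}^k$, indexed by a set $X$ with $|X|\ge\exp(k^c)$, such that the following holds. For every $t\in[0,1]^X$ there is a layer $H\in\mathsf S_k$ with
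\[
|F_H(b_x)-t_xb_x|_T\le\varepsilon\qquad\text{for all }x\in X .
\]
\end{Theorem}

The layer therefore passes, attenuates or blocks each pattern according to an arbitrary table.

\begin{Corollary}[Sample complexity]\label{cor:samples}
Let $k\ge k_0(\varepsilon)$. For every learning rule that uses $M\le\frac12\exp(k^c)$ examples, there is a distribution on which the rule has expected risk at least $1/4$, although some layer in $\mathsf S_k$ has risk at most $\varepsilon$.
\end{Corollary}

\begin{Theorem}[Irreducibility]\label{thm:noreduce}
For all sufficiently large $k$, some layer in $\mathsf S_k$ has no $\frac14$-approximation of size less than $\exp(k^c/3)$. The approximating layer may use any positive semidefinite matrix.
\end{Theorem}

\section{Discussion}

Theorems~\ref{thm:reduce} and~\ref{thm:noreduce} use the same nonlinearity, the same error measure and the same class of approximants. They separate stalk dimension one from stalk dimension two. The statistical results make the same separation: graph layers need no sparsity to generalize, while bounded degree alone does not control sheaf layers.

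Several quantitative questions remain. The exponent $c$ is small, and we do not determine whether $\exp(k^c)$ can be replaced by $\exp(ck)$. Our exponent $C(\varepsilon)$ is exponential in a power of $1/\varepsilon$, and the reduced layer of Theorem~\ref{thm:reduce} need not itself be a graph layer. The sheaf construction uses weights of very different magnitudes. Finally, all results on layers assume \textbf{A1}. They do not cover indefinite potentials or the norm-preserving flow of \cite{PT}.

\appendix

\section*{Appendix overview}
Appendix~\ref{app:basic} collects the variational facts used throughout. Appendix~\ref{app:graph} treats graph layers. Appendix~\ref{app:code} constructs the sign patterns and does not depend on the other appendices. Appendix~\ref{app:sheaf} turns those patterns into sheaf layers.

\section{Proofs for Section~\ref{sec:layers}: monotonicity and penalization}\label{app:basic}

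\subsection*{Proof of Proposition~\ref{prop:basic}}
For $z,w\in\C$,
\begin{equation}\label{eq:mono}
\re\big[\overline{(f(z)-f(w))}(z-w)\big]=\tfrac12(|z|^2+|w|^2)|z-w|^2+\tfrac12(|z|^2-|w|^2)^2\ge\tfrac14|z-w|^4 .
\end{equation}
The energy is coercive and strictly convex, and its real gradient is $H\varphi+f(\varphi)-b$. This gives existence and uniqueness. Pairing \eqref{eq:stat} with $\psi$ gives $\langle\psi,H\psi\rangle+\|\psi\|_4^4\le k^{3/4}\|\psi\|_4$. Hence $\|\psi\|_4\le k^{1/4}$, and the stated bound follows.

By \textbf{A1} and \eqref{eq:mono},
\[
\re\langle H\varphi+f(\varphi)-b,\varphi-\psi\rangle\ge\tfrac14\|\varphi-\psi\|_4^4 .
\]
H\"older's inequality gives the first estimate in \eqref{eq:stab}. Integrating along the segment from $\psi$ to $\varphi$ gives the second. \qed

\begin{Lemma}[Penalization]\label{lem:pen}
Let $H_\tau=H_0+\tau H_1+\tau^{-1}H_2$, where all three matrices are positive semidefinite. As $\tau\to\infty$, the stationary state of $H_\tau$ converges, uniformly over inputs, to the minimizer of $\En_{H_0,b}$ on $\ker H_1$.
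\end{Lemma}

\begin{proof}
Let $\tau_j\to\infty$ and $b_j\to b$, and let $\psi_j$ be the corresponding states. They are bounded and $\tau_j\langle\psi_j,H_1\psi_j\rangle\le k$, so every limit point lies in $\ker H_1$. For $\varphi\in\ker H_1$,
\[
\En_{H_0,b_j}(\psi_j)\le\En_{H_{\tau_j},b_j}(\varphi)\longrightarrow\En_{H_0,b}(\varphi).
\]
So every limit point is the unique constrained minimizer. The same argument shows that this minimizer is continuous in $b$. Compactness of the input set gives uniformity.
\end{proof}

\section{Proofs for Section~\ref{sec:graph}: bounded effective depth}\label{app:graph}

\paragraph{Proof traceability.} Theorems~\ref{thm:reduce} and~\ref{thm:gen} both follow from one iteration, whose rate of convergence does not depend on the graph.

For a graph layer put $P=(\mathrm{Id}+H/3)^{-1}$ and $\sigma(z)=z-f(z)/3$. Equation \eqref{eq:stat} reads $\psi=P(\sigma(\psi)+b/3)$. Define
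\begin{equation}\label{eq:iter}
\psi^0=0,\qquad\psi^{j+1}=P\big(\sigma(\psi^j)+b/3\big).
\end{equation}

\begin{Lemma}[Uniform convergence]\label{lem:sup}
Every row of $P$ has $\ell_1$ norm at most one. The map $\sigma$ is $1$-Lipschitz on the closed unit disc. All coordinates of $\psi$ and $\psi^j$ lie in that disc, and $\|\psi^D-\psi\|_\infty\le\sqrt{18/D}$.
\end{Lemma}

\begin{proof}
For a graph layer, $(H\varphi)_v=\sum_{e=\{v,u\}}W_e(\varphi_v-\omega_{v,e}\varphi_u)+V_v\varphi_v$ with $|\omega_{v,e}|=1$. Thus $\re(\overline{\varphi_v}(H\varphi)_v)\ge0$ wherever $|\varphi_v|$ is maximal. Applied to $\varphi=P\xi$, this gives $\|P\xi\|_\infty\le\|\xi\|_\infty$, which is the row bound. Applied to $\psi$, it gives $\|\psi\|_\infty\le1$. Since $|\sigma|\le2/3$ on the disc, the iterates stay in the disc.

The real derivative of $\sigma$ at $z$ is symmetric, with eigenvalues $1-|z|^2$ and $1-|z|^2/3$. The mean of $|\cdot|^2$ on the segment $[z,w]$ is at least $|z-w|^2/12$. Hence, on the disc,
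\[
|\sigma(z)-\sigma(w)|\le|z-w|-|z-w|^3/36 .
\]
The function $s-s^3/36$ increases on $[0,2]$, so $e_j=\|\psi^j-\psi\|_\infty$ satisfies $e_{j+1}\le e_j-e_j^3/36$. Therefore $e_{j+1}^{-2}\ge e_j^{-2}+1/18$ as long as the errors are nonzero.
\end{proof}

\begin{Lemma}[Convergence in energy]\label{lem:energy}
If $\eta>0$ and $D\ge\eta^{-3}$, then $\En(\psi^D)-\En(\psi)\le\frac52\eta k$, where $\En=\En_{H,b}$.
\end{Lemma}

\begin{proof}
We begin with the standard proximal-gradient estimate \cite{BT}. Let $G_j$ be obtained from $\En$ by replacing the quartic term with its linearization at $\psi^j$ plus $\frac32\|\cdot-\psi^j\|_2^2$. Then $G_j$ is $3$-strongly convex and is minimized by $\psi^{j+1}$. The Hessian of $|z|^4/4$ is at most $3$ on the disc, so $\En(\psi^{j+1})\le G_j(\psi^{j+1})$. Convexity gives $G_j(\varphi)\le\En(\varphi)+\frac32\|\varphi-\psi^j\|_2^2$ for every $\varphi$. Thus
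\[
\En(\psi^{j+1})\le\En(\varphi)+\tfrac32\big(\|\varphi-\psi^j\|_2^2-\|\varphi-\psi^{j+1}\|_2^2\big).
\]
Taking $\varphi=\psi^j$ shows that the energies do not increase. Summing over $j$ for fixed $\varphi$ then gives
\[
\En(\psi^D)\le\En(\varphi)+\frac{3\|\varphi\|_2^2}{2D}.
\]

Now take $\varphi_v=\psi_v(1-\eta/|\psi_v|)_+$, with $\varphi_v=0$ when $\psi_v=0$. This soft threshold is $1$-Lipschitz, commutes with phases and does not increase moduli. It therefore increases neither the quadratic term nor the quartic term. It moves each coordinate by at most $\eta$, so $\En(\varphi)\le\En(\psi)+\eta k$. Finally, $\|\varphi\|_2^2\le\eta^{-2}\|\psi\|_4^4\le\eta^{-2}k$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:reduce}}
Set $\eta=\varepsilon^4/640$ and $D=\lceil\eta^{-3}\rceil$. By \eqref{eq:iter}, $\psi^D$ is a vector-valued polynomial in $(b,\bar b)$ of degree at most $3^D$. Its coefficients span a complex subspace $Y\subseteq\C^I$ of dimension $d\le(2k+1)^{3^D}$. Let $\psi_Y$ minimize $\En_{H,b}$ on $Y$. Lemma~\ref{lem:energy} and \eqref{eq:stab} give, for every input,
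\[
\|\psi_Y-\psi\|_4^4\le40\eta k=(\varepsilon/2)^4k .
\]

The functions $\varphi\mapsto|\varphi_i|^4$ on $Y$ lie in a real vector space of dimension $\binom{d+1}2^2\le d^4$. By Carath\'eodory's theorem for cones, there are $J\subseteq I\setminus T$ with $|J|\le d^4$ and weights $\lambda_i>0$ such that
\[
\sum_{i\notin T}|\varphi_i|^4=\sum_{i\in J}\lambda_i|\varphi_i|^4\qquad(\varphi\in Y).
\]
The map $\varphi\mapsto(\varphi|_T,(\lambda_i^{1/4}\varphi_i)_{i\in J})$ is thus an $\ell_4$-isometry of $Y$ onto a subspace $Y'\subseteq\C^{T\cup J}$, and it preserves the terminal coordinates.

Transport the quadratic form of $H$ to $Y'$ and extend it to a positive semidefinite form $H_0$. Let $H_1$ be the orthogonal projection onto $(Y')^\perp$. The energy of $H_0$ on $Y'$ equals the original energy on $Y$. By Lemma~\ref{lem:pen}, $H_0+\tau H_1$ is an $\varepsilon$-approximation of $H$ for large $\tau$. Its size is at most $k+d^4$. \qed

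\subsection*{Proof of Theorem~\ref{thm:gen}}
The loss lies in $[0,2]$, so we may assume $M\ge\log2k$. Fix examples $(b^i,y^i)_{i\le M}$. For $A\subseteq\C^M$ let $w(A)=\E\sup_{z\in A}\re\langle g,z\rangle$, where $g$ is standard Gaussian in $\C^M=\R^{2M}$. This width is additive under Minkowski sums and is unchanged by taking convex hulls. By the Sudakov--Fernique inequality \cite[Theorem~7.2.11]{V}, it does not increase under a Euclidean $1$-Lipschitz map.

Define
\[
B=\{\zeta\,(b^i_a)_{i\le M}:a\in T,\ |\zeta|\le1\},\qquad A_0=\{0\},\qquad A_{j+1}=\operatorname{conv}\big(\sigma(A_j)+B/3\big).
\]
These sets lie in the unit polydisc, contain zero, and are invariant under multiplication by a common phase. By the row bound in Lemma~\ref{lem:sup}, $A_j$ contains $(\psi^j_v(b^i))_{i\le M}$ for every graph layer and every vertex $v$.

The Gaussian maximal inequality gives $w(B)\le C\sqrt{M\log2k}$. Also $w(A_{j+1})\le w(A_j)+w(B)/3$. Let $A$ be the set of all vectors $(F_H(b^i)_a)_{i\le M}$, over all graph layers and all terminals. Lemma~\ref{lem:sup} yields
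\[
\frac{w(A)}M\le CD\sqrt{\frac{\log2k}M}+\frac C{\sqrt D}.
\]
For $D=\lceil(M/\log2k)^{1/3}\rceil$, the right side is at most $C(\log 2k/M)^{1/6}$.

For each terminal $a$, the map $z\mapsto(|z_i-y^i_a|)_i$ is $1$-Lipschitz. Rademacher averages are at most $\sqrt{\pi/2}$ times Gaussian averages. Symmetrization, followed by averaging over $a$, therefore gives
\[
\E\sup_H\pm\big(R(H)-\widehat R(H)\big)\le C(\log2k/M)^{1/6}
\]
for either sign. Changing one example changes each supremum by at most $2/M$. The bounded-differences inequality completes the proof. \qed

\section{Proofs for Section~\ref{sec:code}: hashing in a square-function norm}\label{app:code}

\paragraph{Proof traceability.} Lemmas~\ref{lem:rules}--\ref{lem:hash} hash $n$ symbols to a constant number of bits, using polynomially many seeds and with a small collision kernel. Theorem~\ref{thm:code} follows by listing all hash values, and Theorem~\ref{thm:sq} follows by counting.

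Fix $p>2$ and put $\alpha=\frac12-\frac1p>0$. All sets below are finite, and seeds are uniformly distributed.

Let $\mathsf K=(\mathsf K_s)_{s\in S}$ be a family of real kernels on $X\times X$. Consider its factorizations
\[
\mathsf K_s(x,y)=\sum_{i}\langle u_i(x,s),v_i(y,s)\rangle ,
\]
with finitely many indices $i$ and with vectors in a finite-dimensional Euclidean space. Define $\|\mathsf K\|$ as the infimum of $AB$ over all such factorizations with
\begin{equation}\label{eq:norm}
\sum_i\big(\E_s|u_i(x,s)|^2\big)^{p/2}\le A^p,\qquad
\sum_i\big(\E_s|v_i(y,s)|^2\big)^{p'/2}\le B^{p'}\qquad(x,y\in X).
\end{equation}

\begin{Lemma}[Rules for the norm]\label{lem:rules}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=1.8em]
\item The functional $\|\cdot\|$ is homogeneous and subadditive. It does not increase under pullback by a map $X'\to X$ that is independent of the seed.
\item If the seed is a pair $(s,s')\in S\times S'$, then $\|\mathsf K\|\le\max_s\|(\mathsf K_{s,s'})_{s'}\|$.
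\item For arbitrary maps $h_s$, multiplying $\mathsf K_s(x,y)$ by $\ind[h_s(x)=h_s(y)]$ does not increase the norm.
\item For pointwise products with independent seeds, $\|(\mathsf K_s\mathsf K'_{s'})_{s,s'}\|\le\|\mathsf K\|\,\|\mathsf K'\|$.
\item $\|\mathsf K\|^p\le\max_x\sum_y(\E_s\mathsf K_s(x,y)^2)^{p/2}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Rescale each factorization so that $A^p=B^{p'}=AB$, and take the disjoint union of the index sets. This gives subadditivity. The other two claims are immediate.

(b) For each $a\in S$ choose a factorization $(u^a_i,v^a_i)$ of $(\mathsf K_{a,s'})_{s'}$, with common bounds $A$ and $B$. Set
\[
u_{a,i}(x,s,s')=|S|^{\frac12-\frac1p}\ind[s=a]\,u^a_i(x,s'),\qquad
v_{a,i}(y,s,s')=|S|^{\frac12-\frac1{p'}}\ind[s=a]\,v^a_i(y,s').
\]
The two powers of $|S|$ multiply to one, so this factors $\mathsf K$. Each sum in \eqref{eq:norm} is the average over $a$ of the corresponding original sums.

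(c) Tensor $u_i(x,s)$ with the basis vector $e_{h_s(x)}$, and tensor $v_i(y,s)$ with $e_{h_s(y)}$.

(d) Use $u_i(x,s)\otimes u'_j(x,s')$ and $v_i(y,s)\otimes v'_j(y,s')$. By independence, the sums in \eqref{eq:norm} factor.

(e) Index by $i\in X$, and take $u_i(x,s)=\mathsf K_s(x,i)$ and $v_i(y,s)=\ind[i=y]$.
\end{proof}

In rule (c), the maps may depend on the same seed as the kernel. This is the reason for using a square function in \eqref{eq:norm}.

A \emph{hash} is a family $h=(h_s)_{s\in S}$ of maps on $X$. Put
\[
z^h_s(x,y)=\ind[h_s(x)=h_s(y)],\qquad c^h_s(x,y)=z^h_s(x,y)-\ind[x=y],\qquad \err(h)=\|c^h\| .
\]
For a composition with independent seeds,
\[
c^{h'\circ h}_{s,s'}(x,y)=c^h_s(x,y)+c^{h'}_{s'}(h_sx,h_sy).
\]
Rules (a) and (b) therefore give
\begin{equation}\label{eq:comp}
\err(h'\circ h)\le\err(h)+\err(h').
\end{equation}

\begin{Lemma}[Halving with a bounded seed]\label{lem:half}
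There are an alphabet $\Sigma=\F_2^r$ with $r\ge2$ and a seed set $S_0$, both depending only on $p$, such that for every $m$ there is a hash $g:\Sigma^{2m}\to\Sigma^m$ with seed set $S_0$ and $\err(g)\le\varepsilon_0:=2^{-17}$.
\end{Lemma}

\begin{proof}
For $s\in\F_2^i\setminus\{0\}$ choose a linear map $\F_2^i\to\F_2^{i-1}$ with kernel $\{0,s\}$. Let $h_s$ apply it to every column of a matrix in $\F_2^{i\times m}$. Distinct matrices $x,y$ collide exactly when $x-y=sw_0^{\mathsf T}$ for some $w_0\ne0$. In that case $(x-y)w=s$ for half of the vectors $w\in\F_2^m$. Hence
\[
c^h_s(x,y)=2\,\E_w\big[z^h_s(x,y)\,\ind[xw-yw=s]\big].
\]
By rule (e), the family $\ind[a-a'=s]$ on $\F_2^i$ has norm at most $(2^i-1)^{-\alpha}$. Pull it back by $x\mapsto xw$, multiply by $z^h_s$, and average over $w$. Rules (a) and (c) give
\[
\err(h)\le2\cdot2^{-\alpha(i-1)},
\]
independently of $m$.

Compose these hashes for $i=2r,2r-1,\dots,r+1$. The result maps $\F_2^{2r\times m}$ to $\F_2^{r\times m}$. By \eqref{eq:comp}, its error is at most $2\cdot2^{-\alpha r}/(1-2^{-\alpha})$. Choose $r$ large enough.
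\end{proof}

Repeated halving would accumulate an error $\varepsilon_0$ at every step. The next lemma avoids this by recording every composition that skips a prescribed number of seeds.

\begin{Lemma}[Skipping seeds]\label{lem:skip}
For every integer $\ell\ge1$ there is a hash $\Sigma^{2^{16\ell}}\to\Sigma^{2^{8\ell}}$ with seed set $S_0^{16\ell}$ and error at most $2^{-\ell}$.
\end{Lemma}

\begin{proof}
Take independent seeds $s_1,\dots,s_d\in S_0$, and consider inputs whose length is a multiple of $2^d$. For $J\subseteq\{1,\dots,d\}$, let $g_J$ apply the halving maps $g_{s_j}$, $j\in J$, in increasing order of $j$. For $0\le\ell\le d$ define
\[
G_{d,\ell}(x)=\big(g_J(x)\big)_{|J|=d-\ell}.
\]
We claim that, for all admissible input lengths,
\begin{equation}\label{eq:skip}
\err(G_{d,\ell})\le\binom d{\ell+1}\varepsilon_0^{\ell+1}.
\end{equation}
For $\ell=0$ this follows from \eqref{eq:comp}. For $\ell=d$ the map is the identity, so its error is zero.

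For $0<\ell<d$ we use induction on $d$. Splitting according to whether $1\in J$ gives
\[
G_{d,\ell}(x)=\big(G'(g_{s_1}x),\,G''(x)\big),
\]
where $G'=G_{d-1,\ell}$ and $G''=G_{d-1,\ell-1}$ both use the seeds $s_2,\dots,s_d$. A colliding pair $x\ne y$ is either separated by $g_{s_1}$ or not. Thus
\[
c^{G_{d,\ell}}(x,y)=c^{G'}(g_{s_1}x,g_{s_1}y)\,z^{G''}(x,y)+c^g_{s_1}(x,y)\,c^{G''}(x,y).
\]
By rules (a), (b) and (c), the first term has norm at most $\err(G')$. The two factors of the second term have independent seeds, so rule (d) bounds its norm by $\varepsilon_0\err(G'')$. Pascal's identity now proves \eqref{eq:skip}.

Take $d=16\ell$ and input length $2^d$. The error is at most $2^{16\ell}2^{-17(\ell+1)}\le2^{-\ell}$. The output length is $\binom{16\ell}\ell2^\ell\le(32e)^\ell\le2^{8\ell}$, and we pad it with zeros.
\end{proof}

\begin{Lemma}[Hashing to a constant range]\label{lem:hash}
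Let $C_0=2\log_2|S_0|$ and $n_j=2^{16\cdot2^j}$. For every $\theta>0$ there is an integer $q$ such that, for all large $j$, there is a hash $\Sigma^{n_j}\to\F_2^q$ with at most $n_j^{C_0}$ seeds and error at most $\theta$.
\end{Lemma}

\begin{proof}
Choose $j_0$ with $2\cdot2^{-2^{j_0}}\le\theta$. Compose the hashes of Lemma~\ref{lem:skip} for $\ell=2^j,2^{j-1},\dots,2^{j_0}$, with independent seeds. Consecutive input and output lengths match, and the final length depends only on $j_0$. By \eqref{eq:comp}, the error is at most $\theta$. The composition uses at most $32\cdot2^j=2\log_2n_j$ elements of $S_0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:code}}
For a single kernel $Z$, let $\gamma_p(Z)$ be the infimum of $\max_x\|u_x\|_p\cdot\max_y\|v_y\|_{p'}$ over finite factorizations $Z(x,y)=\langle u_x,v_y\rangle$. It is subadditive by the argument for rule (a). We first show that
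\begin{equation}\label{eq:scalar}
\gamma_p(\E_s\mathsf K_s)\le\sqrt p\,\|\mathsf K\|.
\end{equation}
Given a factorization of $\mathsf K$, regard $U_i(x)=u_i(x,\cdot)$ and $V_i(y)=v_i(y,\cdot)$ as vectors in a Euclidean space with inner product $\E_s\langle\cdot,\cdot\rangle$. Let $\xi$ be a uniform sign vector in an orthonormal basis of that space. Then
\[
\E_s\mathsf K_s(x,y)=\sum_i\E_\xi\langle U_i(x),\xi\rangle\langle V_i(y),\xi\rangle .
\]
Khintchine's inequality gives $\|\langle U,\xi\rangle\|_{L_p}\le\sqrt p\,|U|$. Since $p'<2$, also $\|\langle V,\xi\rangle\|_{L_{p'}}\le|V|$. Indexing coordinates by $(i,\xi)$ and absorbing the probability weights proves \eqref{eq:scalar}.

Apply Lemma~\ref{lem:hash} with $\theta=\eta/(2\sqrt p)$. For large $k$, take the largest $n=n_j$ with $2^qn^{C_0}\le\sqrt k$. Since $n_{j+1}=n_j^2$, we have $n\ge k^c$ for large $k$, where $c=1/(8C_0)$. Thus $X=\Sigma^n$ has at least $\exp(k^c)$ elements.

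Let $h$ be the resulting hash, and define the sign vectors
\[
\beta_x=\big((-1)^{a\cdot h_s(x)}\big)_{s\in S,\ a\in\F_2^q}.
\]
Their length is $k_1\le\sqrt k$. By orthogonality of characters,
\[
\Gamma(x,y):=k_1^{-1}\langle\beta_x,\beta_y\rangle=\ind[x=y]+\E_sc^h_s(x,y).
\]
Form $b_x\in\{\pm1\}^k$ by repeating $\beta_x$ exactly $\lfloor k/k_1\rfloor$ times and filling the remaining entries with ones. Then $k^{-1}\langle b_x,b_y\rangle=\Gamma(x,y)+\rho\,(1-\Gamma(x,y))$ for some $0\le\rho\le k^{-1/2}$.

Both $\Gamma$ and the constant kernel $1$ have $\gamma_p\le1$. By \eqref{eq:scalar}, the kernel $k^{-1}\langle b_x,b_y\rangle-\ind[x=y]$ therefore has $\gamma_p\le\eta/2+2k^{-1/2}$, which is less than $\eta$ for large $k$. Rescaling a factorization gives \eqref{eq:code}. \qed

\subsection*{Proof of Theorem~\ref{thm:sq}}
Subspaces of quotients are the same as quotients of subspaces, and duality exchanges $p$ with $p'$. We may therefore assume $p>2$.

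Put $L=8K$, apply Theorem~\ref{thm:code} with $\eta=1/L$, and write $N=|X|$. For $A\subseteq X$ define a norm on $E=\operatorname{span}\{b_x\}$ by
\[
\|z\|_A^p=\frac1k\|z\|_p^p+\min\Big\{\Big\|\sum_ya_yu_y\Big\|_p^p+L^p\sum_{y\in A}|a_y|^p:\ \sum_ya_yb_y=z\Big\}.
\]
With this norm, $E$ is a quotient of a subspace of $\ell_p$.

Taking $a=e_x$ shows that $\|b_x\|_A\le2L$ for all $x$, and that $\|b_x\|_A\le2$ if $x\notin A$. On the other hand, pairing any representation $b_x=\sum a_yb_y$ with $b_x/k$ gives
\[
1=a_x+\Big\langle\sum_ya_yu_y,\,v_x\Big\rangle .
\]
Thus $L\le L|a_x|+\|\sum a_yu_y\|_p$, and so $\|b_x\|_A\ge4K$ if $x\in A$.

Suppose that every $(E,\|\cdot\|_A)$ is $K$-isomorphic to a subspace of a quotient of $\ell_p^m$. Then each $A$ has a norm
\[
\|z\|'=\min_{w\in\R^m}\|Bz-\Pi w\|_p,\qquad\|z\|_A\le\|z\|'\le K\|z\|_A ,
\]
where $B:E\to\R^m$ is linear, $\Pi$ is an orthogonal projection and $\Pi B=0$. The value $\|b_x\|'$ is at most $2K$ off $A$ and at least $4K$ on $A$. For $z=b_x$ choose a minimizer with $w=\Pi w$. Then
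\[
\|Bb_x\|_2^2+\|w\|_2^2=\|Bb_x-w\|_2^2\le\rho^2,\qquad\rho:=16K^2\sqrt m .
\]

Choose a basis of $E$ of maximal volume among the $b_x$. By Cramer's rule, every $b_x$ has coefficients in $[-1,1]$ in this basis. Suppose that two maps $B$ differ by at most $1/(2k)$ in Euclidean norm on each basis vector, and that the two projections differ by at most $1/(2\rho)$ in operator norm. Then all values $\|b_x\|'$ differ by at most one, so the two sets $A$ coincide.

Covering the possible pairs $(B,\Pi)$ by volume gives $2^N\le(Ck\rho)^{mk+m^2}$. Since $N\ge\exp(k^c)$, this forces $m\ge N^{1/3}$ for large $k$. Decreasing $c$ finishes the proof. \qed

\section{Proofs for Section~\ref{sec:sheaf}: storage and sheaf realization}\label{app:sheaf}

\paragraph{Proof traceability.} Lemma~\ref{lem:real} reduces Theorem~\ref{thm:store} to the construction of an arbitrary real positive semidefinite matrix. Corollary~\ref{cor:samples} and Theorem~\ref{thm:noreduce} then follow from Theorem~\ref{thm:store}.

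\begin{Lemma}[Realization with two-dimensional stalks]\label{lem:real}
For every $\varepsilon>0$, every layer with a real matrix $H$ has an $\varepsilon$-approximation in $\mathsf S_k$.
\end{Lemma}

\begin{proof}
Write $H=\omega D^{\mathsf T}D$, where $\omega>0$ and the entries of $D$ lie in $[-1,1]$. Fix $\kappa\in(0,1)$. We build an acyclic circuit that computes $\kappa D\psi$.

Each vertex $v$ has a state $\Psi_v\in\C^2$. Each end of a wire has a \emph{port}, which is a real unit vector $a$, and the value at that port is $a\cdot\Psi_v$. There are two kinds of vertices.
\begin{itemize}[leftmargin=1.4em]
\item A \emph{scaling vertex} has its second coordinate pinned to zero. It has at most one incoming port $(1,0)$, and at most two outgoing ports of the form $(\lambda,\sqrt{1-\lambda^2})$ with $|\lambda|\le1$. Such a port carries $\lambda$ times the first coordinate.
\item A \emph{sum vertex} has incoming ports $(\frac12,\pm\frac{\sqrt3}2)$ and outgoing port $(1,0)$. Its two incoming values determine its state, and its outgoing value is their sum.
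\end{itemize}
For each $i\in I$ take a scaling vertex with no incoming wire and one outgoing port with $\lambda=\kappa$. Call its first coordinate $\psi_i$. The terminals are these coordinates for $i\in T$. Using binary copying trees, scalings by $D_{ji}$ and binary addition trees, compute each $\kappa(D\psi)_j$ as the first coordinate of a final scaling vertex. The graph has degree at most three.

Consider a wire $e=(t,h)$ with port $a$ at $t$ and port $a'$ at $h$. Let $U_e$ be the rotation taking $a$ to $a'$, and put $W_e=\tau a'a'^{\mathsf T}+\tau^{-1}\mathrm{Id}$. The term of order $\tau$ in its quadratic form is $\tau|a'\cdot\Psi_h-a\cdot\Psi_t|^2$. Put the potential $\tau$ on every pinned coordinate, and the potential $\omega/\kappa^2$ on the first coordinate of every final vertex. This defines a layer in $\mathsf S_k$.

By Lemma~\ref{lem:pen}, as $\tau\to\infty$ its state converges to the minimizer subject to all wire and pin constraints. The constrained states are parametrized by $\psi\in\C^I$, and every other coordinate is $\kappa$ times a fixed linear function of $\psi$. Their limiting energy is therefore
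\[
\En_{H,b}(\psi)+\kappa^4Q(\psi),
\]
where $Q\ge0$ is a quartic form independent of $\kappa$. The stationary states of $H$ are uniformly bounded. So the constrained minimizer has $\En_{H,b}$-energy within $O(\kappa^4)$ of the minimum, uniformly in $b$. By \eqref{eq:stab}, it suffices to choose $\kappa$ small and then $\tau$ large.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:store}}
Put $\eta=\varepsilon/4$. Apply Theorem~\ref{thm:code} with $p=4$ and accuracy $\eta^4$, and rescale so that
\[
\|u_x\|_4\le\eta,\qquad\|v_x\|_{4/3}\le\eta^3 .
\]
Let $W$ index the coordinates of these vectors, and put $I=T\sqcup W$. Define
\[
a_x=(b_x,\ k^{1/4}u_x),\qquad d_y=(b_y,\ -k^{3/4}v_y).
\]
By \eqref{eq:code}, these vectors are exactly biorthogonal: $\langle a_x,d_y\rangle=k\,\ind[x=y]$.

Given $t\in[0,1]^X$, set $s_x=\max(t_x,\eta)$ and
\[
H=\frac1k\sum_{y\in X}\frac{1-s_y^3}{s_y}\,d_yd_y^{\mathsf T}.
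\]
This matrix is real and positive semidefinite. For $\varphi=s_xa_x$ we have $H\varphi=(1-s_x^3)d_x$. Since $f(b_x)=b_x$, the residual $H\varphi+f(\varphi)-b_x$ vanishes on $T$. On $W$ it equals
\[
k^{3/4}\big(s_x^3f(u_x)-(1-s_x^3)v_x\big).
\]
Because $\|f(u_x)\|_{4/3}=\|u_x\|_4^3$, the residual has $\ell_{4/3}$ norm at most $k^{3/4}\eta^3$. The first estimate in \eqref{eq:stab} gives $|F_H(b_x)-s_xb_x|_T\le4^{1/3}\eta$. Hence $|F_H(b_x)-t_xb_x|_T\le3\eta$. Lemma~\ref{lem:real}, with accuracy $\eta$, gives the required layer in $\mathsf S_k$. \qed

\subsection*{Proof of Corollary~\ref{cor:samples}}
Choose $t\in\{0,1\}^X$ uniformly at random. Draw examples $(b_x,t_xb_x)$ with $x$ uniform in $X$. For each $t$, Theorem~\ref{thm:store} gives a layer of risk at most $\varepsilon$.

A fresh index $x$ is absent from the sample with probability at least $1-M/|X|\ge1/2$. In that case $t_x$ is independent of everything the rule has seen. Every prediction $z$ satisfies $|z_a|+|z_a-b_{x,a}|\ge1$, so its expected loss at $x$ is at least $1/2$. The expected risk, averaged over $t$, is therefore at least $1/4$. Some fixed $t$ attains this bound. \qed

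\subsection*{Proof of Theorem~\ref{thm:noreduce}}
Apply Theorem~\ref{thm:store} with $\varepsilon=1/8$ to all $t\in\{0,1\}^X$, and write $N=|X|$. Suppose that each resulting layer has a $\frac14$-approximation of size at most $m$. After adding isolated coordinates, these approximations share one coordinate set of size $m\ge k$. Any two of them, say $H$ and $H'$, have responses at distance at least $1-\frac28-\frac24=\frac14$ on some input $b=b_x$. The corresponding states therefore satisfy $\|\psi-\psi'\|_4^4\ge1/256$.

We show that the matrices $P=(\mathrm{Id}+H)^{-1}$ and $P'=(\mathrm{Id}+H')^{-1}$ are then separated. By Proposition~\ref{prop:basic}, each of $b,\psi,\psi',f(\psi),f(\psi')$ has Euclidean norm at most $m$. Put
\[
z=(\mathrm{Id}+H)\psi=b+\psi-f(\psi),\qquad e=(P'-P)z .
\]
Then $\|e\|_2\le3m\|P-P'\|$. Since $P'z=\psi+e$, we also have $H'(\psi+e)=b-f(\psi)-e$. Positivity of $H'$, applied to $\psi+e-\psi'$, gives
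\[
\re\langle f(\psi')-f(\psi)-e,\ \psi-\psi'+e\rangle\ge0 .
\]
Together with \eqref{eq:mono}, this yields
\[
\tfrac14\|\psi-\psi'\|_4^4\le4m\|e\|_2\le12m^2\|P-P'\| .
\]

We have found $2^N$ Hermitian contractions whose mutual distances are at least $1/(12288\,m^2)$. They lie in a real normed space of dimension $m^2$, so a volume comparison gives
\[
2^N\le(1+24576\,m^2)^{m^2}.
\]
For large $k$ this forces $m\ge N^{1/3}\ge\exp(k^c/3)$. \qed

\end{document}
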